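# The Limits of Local Smoothing as an Approximate Newton Method for Shape Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local smoothing method of Kusch, Schmidt and Gauger imitates a Newton step by Sobolev smoothing, with a parameter that depends on the position and on the current gradient. We determine how well any rule for this parameter can perform. The setting is a closed curve with $N=2^n$ equidistant nodes and a positive definite Hessian that is spectrally equivalent to the symbol $1+|\omega|$. We consider one step with exact line search. For the worst gradient, the best local parameter achieves a fraction of Newton's decrease of exact order $(\log\log N)^{2/3}/\log N$, compared with $1/\log N$ for the best constant parameter. If the zeroth-order coefficient may also be adapted within a ratio $\rho$, the exact order is $\min\{1,((\log\log N)^{2/3}+\log\rho)/\log N\}$. A mesh-independent fraction is therefore attainable if and only if $\rho$ grows at least like a power of $N$.

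## 1. Introduction

When every surface node is a design parameter, shape gradients are usually smoothed before they are used as search directions [1]. Smoothing can be read as an approximate Newton method. This view has led to the use of Hessian symbols for choosing the smoothing parameter [2, 3]. In practice, the parameter is still commonly found by a parameter study [4].

For drag minimization in Stokes flow, the Hessian has order one, whereas the smoothing operator has order two. A fixed band Toeplitz matrix cannot be spectrally equivalent to such a Hessian, see the discussion in [5]. Kusch, Schmidt and Gauger [6] address the mismatch by choosing a new parameter at every node and in every iteration, based on a windowed Fourier transform of the gradient. Their preconditioner has to work for only one right-hand side, so lower bounds on condition numbers do not limit it.

Iteration-dependent metrics have also been studied outside shape optimization. Karátson and Neuberger [7] characterize Newton's method as an asymptotically optimal variable steepest-descent method. Novruzi and Protas [8] optimize a spatial weight in the Sobolev inner product at each step. We are not aware of published bounds on the best gradient-dependent smoothing for a Hessian of order one.

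This paper gives such bounds, sharp up to constant factors. We measure a direction by the fraction of Newton's decrease that it achieves in one exact line search, and we take the worst case over all gradient vectors. The mesh is uniform and periodic. The Hessian symbol is comparable to $1+|\omega|$, which excludes stagnation points, where the leading coefficient in [6] vanishes. In this setting we obtain the following orders.

| Choice of coefficients | Worst-case fraction |
|---|---|
| Fitting rule of [6], constant window | $O(1/N)$ |
| Best constant smoothing parameter | $\Theta(1/\log N)$ |
| Best local smoothing parameter | $\Theta\big((\log\log N)^{2/3}/\log N\big)$ |
| Best local choice of both coefficients | $\Theta(1)$ |

The proofs use multilevel norms in the spirit of [9], obstacle problems, and Kato's inequality [10], applied as in the $L^1$ estimates for Schrödinger operators in [11]. The pair sums in Lemma 8 are modelled on Glimm's interaction functional [12].

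Section 2 states the main theorem and describes smoothed directions by a sign rule. Section 3 constructs a gradient for which no choice of coefficients exceeds the stated order. Section 4 shows what is gained by adapting the zeroth-order coefficient, and Section 5 does the same for the smoothing parameter alone.

## 2. The smoothed search direction

Let $N=2^n$ and identify the nodes with $\mathbb Z_N$, with periodic distance $d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, and set
$$\nabla u(x)=u(x+1)-u(x),\qquad Lu(x)=2u(x)-u(x-1)-u(x+1).$$
A vector $u$ is *concave* at $x$ if $Lu(x)\ge0$ and *convex* at $x$ if $Lu(x)\le0$. Logarithms have base two. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

As Hessian we take
$$H=(L+N^{-2})^{1/2},\qquad \|u\|_H^2=\langle Hu,u\rangle,\qquad \|g\|_{H^{-1}}^2=\langle H^{-1}g,g\rangle .$$
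Its symbol at the integer frequency $\omega$ is comparable to $(1+|\omega|)/N$. For a gradient $g\ne0$, the smoothed search direction is $-p$, where
$$\beta(x)p(x)+\epsilon(x)Lp(x)=g(x),\qquad \epsilon(x)\ge0,\quad 1\le\beta(x)\le\rho. \tag{1}$$
Up to signs and scaling, this is the tridiagonal system of [6]. There, $\epsilon$ is fitted to the gradient, while $\beta$ comes from the Hessian symbol and is not fitted. This corresponds to bounded $\rho$.

An exact line search decreases the quadratic model by $\frac12\langle g,p\rangle^2/\|p\|_H^2$, and Newton's step decreases it by $\frac12\|g\|_{H^{-1}}^2$. We call the quotient the *efficiency* of $p$ and define
$$\sigma_\rho(g)=\sup_{\beta,\epsilon}\frac{\langle g,p\rangle}{\|p\|_H},\qquad \eta(N,\rho)=\inf_{g\ne0}\frac{\sigma_\rho(g)^2}{\|g\|_{H^{-1}}^2}.$$
The supremum covers every rule for choosing the coefficients. Replacing $H$ by a symmetric matrix between $cH$ and $c'H$ changes efficiencies by a factor of at most $c'/c$.

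**Theorem 1.** *For all $N=2^n\ge4$ and $\rho\ge1$,*
$$\eta(N,\rho)\asymp\min\left\{1,\ \frac{(\log\log N)^{2/3}+\log\rho}{\log N}\right\}.$$

Since $\eta$ is nondecreasing in $\rho$ and at most one, this follows from Theorems 4, 5 and 6. For bounded $N$ the choice $p=g$ suffices, so we assume from now on that $n$ is large. We abbreviate
$$\sigma=\sigma_1(g),\qquad J=\lceil(\log n)^{1/3}\rceil,\qquad K=J^2 .$$

We first split the norms into scales. For $0\le k\le n$ let
$$A_k=L+4^{-k},\qquad \|w\|_{(k)}^2=2^k\|\nabla w\|^2+2^{-k}\|w\|^2,\qquad e_k(g)=2^{-k}\langle A_k^{-1}g,g\rangle .$$
Then $e_k^{1/2}$ is the dual norm of $\|\cdot\|_{(k)}$. Let $\mathcal D_k$ be the partition into dyadic intervals of $2^k$ nodes, and put
$$[\gamma]_k^2=\sum_{I\in\mathcal D_k}\Big(\sum_{x\in I}|\gamma(x)|\Big)^2 .$$
This quantity is nondecreasing in $k$. For $k<n$ we also use the tents $t_{x,k}(y)=(1-2^{-k}d(x,y))_+$. They have sum $2^k$ and satisfy $\|t_{x,k}\|_{(k)}\le2$. Set
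$$u_k(x)=\langle g,t_{x,k}\rangle,\qquad E_k=\langle g,u_k\rangle=2^{-k}\sum_x\Big(\sum_{y=x}^{x+2^k-1}g(y)\Big)^2 .$$

**Lemma 2.** *For all vectors $g\neq0$, $w$, $w_k$ and $\gamma$,*
$$\|g\|_{H^{-1}}^2\asymp\sum_{k\le n}e_k(g)\asymp\sum_{k<n}E_k,\qquad \Big\|\sum_kw_k\Big\|_H^2\lesssim\sum_k\|w_k\|_{(k)}^2, \tag{2}$$
$$\sum_{I\in\mathcal D_k}\max_I w^2\lesssim\|w\|_{(k)}^2,\qquad e_k(\gamma)\lesssim[\gamma]_k^2, \tag{3}$$
$$\|u_k\|_{(k)}^2\le5E_k\le25e_k(g)\le25\sigma^2. \tag{4}$$

**Proof.** For a Fourier mode $e^{i\theta x}$ with $|\theta|\le\pi$, let $\xi=2|\sin(\theta/2)|$. The symbol of $e_k$ is $2^k/(1+4^k\xi^2)$. The symbol of $E_k$ is the Fejér kernel
$$F_k=2^{-k}\sin^2(2^{k-1}\theta)/\sin^2(\theta/2).$$
It satisfies $0\le F_k\le\min\{2^k,2^{2-k}\xi^{-2}\}$, and $F_k\gtrsim2^k$ if $2^k|\theta|\le\pi$. Both families of symbols therefore sum to a quantity comparable to $1/(\xi+1/N)$. This proves the first part of (2), and the second part is its dual. The bound on $F_k$ also gives the first two inequalities of (4).

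For the last inequality of (4), take $w=2^{-k}A_k^{-1}g$. It is a positive multiple of the solution of (1) with $\beta=1$ and $\epsilon=4^k$. Since $H\le2^kA_k$, we have $\langle g,w\rangle=e_k(g)=\|w\|_{(k)}^2\ge\|w\|_H^2$.

Finally, (3) follows from $\max_I|w|\le\min_I|w|+\sum_I|\nabla w|$ and duality. ∎

**Example.** We verify the first two rows of the table. By (2) and the preceding proof, one of the constants $\epsilon=4^k$ always has efficiency $\gtrsim1/n$. Conversely, take $g=\sum_{k=1}^n2^{-k/2}\cos(2\pi x/2^k)$, $\beta=1$ and any constant $\epsilon$. With $c_k=(2^k+\epsilon2^{-k})^{-1}$,
$$\langle g,p\rangle\asymp N\sum c_k,\qquad \|p\|_H^2\asymp N\sum c_k^2,\qquad \|g\|_{H^{-1}}^2\asymp Nn .$$
As $\sum c_k\lesssim\max c_k$, the efficiency is $O(1/n)$.

Next, apply the least-squares rule of [6] with a constant window and the symbol $1+|\omega|$ to
$$g=2\cos(2\pi x/N)+\tfrac{1+\omega}{10}\cos(2\pi\omega x/N),\qquad \omega=N/4 .$$
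In terms of $\varepsilon=(2\pi/N)^2\epsilon$, the rule minimizes
$$\Big(\frac2{1+\varepsilon}-1\Big)^2+\frac1{100}\Big(\frac{1+\omega}{1+\varepsilon\omega^2}-1\Big)^2 .$$
Comparison with $\varepsilon=1$ shows that the minimizer lies in $[1/2,2]$. Then $\langle g,p\rangle\asymp N$, $\|p\|_H^2\asymp1$ and $\|g\|_{H^{-1}}^2\asymp N^3$. The efficiency is of order $1/N$.

To treat arbitrary coefficients, we eliminate $\epsilon$ from (1).

**Lemma 3.** *Every solution of (1) obeys the sign rule*
$$p\text{ is concave where }p<g/\beta,\qquad p\text{ is convex where }p>g/\beta. \tag{5}$$
*Conversely, if $p$ obeys (5) for some $1\le\beta\le\rho$, then $\langle g,p\rangle\le\sigma_\rho(g)\|p\|_H$.*

**Proof.** The first claim is immediate. If (5) holds, there is $0\le\theta(x)\le1$ with $\theta(\beta p-g)+(1-\theta)Lp=0$.

If $p$ is not constant, then $\theta\not\equiv0$, and the matrix $\theta\beta+(1-\theta)L$ is invertible by the maximum principle. Replacing the zeros of $\theta$ by small positive numbers shows that $p$ is a limit of solutions of (1).

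If $p$ is constant, the claim holds because $(1+\epsilon L)^{-1}g$ tends to the mean of $g$ as the constant $\epsilon$ tends to infinity. ∎

## 3. The worst-case gradient

We build a gradient that carries energy on a fixed proportion of all scales. The sign rule will prevent any single direction from using more than a few of them.

**Theorem 4.** *There is a gradient $g$ of mean zero with $\|g\|_{H^{-1}}^2\gtrsim n$ such that, for every $\rho\ge1$, all solutions of (1) satisfy*
$$|\langle g,p\rangle|\lesssim\sqrt{K+\log\rho}\ \|p\|_H .$$

**Proof.** Put $B=JK$, $M=\lfloor n/(2B)\rfloor$, $S=\lfloor N/(4n)\rfloor$ and $\ell_i=2^{iK}$. Then $B\asymp\log n$ and $\ell_{JM}\le\sqrt N$. Choose disjoint arcs $[x_c-S,x_c+S]$ for $c=1,\dots,M$. For $1\le x\le S$ set
$$g(x_c\pm x)=\pm\left[\frac1{n^3(x+2^{cB})}+\sum_{i=(c-1)J+1}^{cJ}\left(\frac{\mathbf 1_{[1,2\ell_i]}(x)}{\ell_i}+\frac{\mathbf 1_{[\ell_i,\ell_i+\ell_{i-1})}(x)}{\ell_{i-1}}\right)\right],$$
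and let $g=0$ elsewhere. We call the three kinds of terms *tails*, *plateaus* and *cores*.

If $(i-1)K<k<iK$, at least $2^{k-1}$ intervals of length $2^k$ contain the $i$-th positive core, and $g>0$ on all of them. Hence $E_k\ge1/2$, and (2) gives $\|g\|_{H^{-1}}^2\gtrsim n$.

*Basic estimates.* For an interval $I$, let $p_I$ be the mean of $p$ over $I$ and let
$$|p|_I^2=\sum_{x\ne y\in I}\frac{(p(x)-p(y))^2}{|x-y|^2}.$$
The mean of $|p-p_I|$ over $I$ is at most $|p|_I$. Write $P=\|p\|_H$. Fourier expansion gives $\sum_I|p|_I^2\lesssim P^2$ for disjoint intervals, and $\max|p|\le\Lambda:=C_0\sqrt nP$ with an absolute constant $C_0$. For intervals $I'\subset I$ we have
$$|p_{I'}-p_I|\lesssim\big(1+\log(|I|/|I'|)\big)^{1/2}|p|_I . \tag{6}$$
To see this, pass from $I'$ to $I$ through nested intervals $I_j$ whose lengths at most double. Successive means are compared using the pairs in the disjoint sets $I_j\times(I_{j+1}\setminus I_j)$, and the Cauchy–Schwarz inequality gives (6).

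Let $P_c$ be the seminorm of $p$ on arc $c$, and let $o_c(x)=p(x_c+x)-p(x_c-x)$. Comparing both values with $p(x_c+y)$ and averaging over $|y|<x$ yields
$$\sum_{x=1}^S\frac{o_c(x)^2}{x}\lesssim P_c^2 . \tag{7}$$

The tails contribute $O(\Lambda/n)=O(P)$ to $\langle g,p\rangle$. Let $T_c$ be the contribution of the plateaus and cores of arc $c$. Then
$$|T_c|\le3J\max_{x\le2^{cB+1}}|o_c(x)|.$$
We distinguish three kinds of arcs. Put $\ell_*=\min\{S,1/(4\rho n^3\Lambda)\}$, and define real numbers $c_*$ and $c^*$ by $2^{c_*B}=\ell_*$ and $2^{c^*B}=1/P$.

*Arcs with $c\ge c^*+2$.* On arc $c$ we have $|g/\beta|\le\alpha_c:=4\cdot2^{-(c-1)B}$. By (5), the functions $(\pm p-\alpha_c)_+$ are convex on the arc. They are bounded by $\Lambda$, so their slopes on its middle half are $O(\Lambda/S)$. Thus $|T_c|\lesssim J(\alpha_c+\Lambda\sqrt N/S)$. These arcs contribute $O(P)$ in total.

*Arcs with $c\le c_*-1$.* Here $|g(x_c\pm x)|/\rho>\Lambda$ for $1\le x\le\ell_*$. By (5), $o_c$ is concave on $[0,\ell_*]$, and $o_c(0)=0$. Fix $1\le x\le2^{cB+1}$ and let $a=|o_c(x)|$.

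If $o_c(x)<0$, then $o_c\le-a$ on $[x,\ell_*]$. If $o_c(x)>0$, then either $o_c\ge a/2$ on $[x,\sqrt{x\ell_*}]$, or $o_c(y)<a/2$ for some $y$ in this interval. In the last case concavity gives $o_c\le-a/2$ on $[3y,\ell_*]$. In all cases, (7) implies $a^2\log(\ell_*/x)\lesssim P_c^2$. Consequently,
$$\sum_{c\le c_*-1}|T_c|\lesssim\sum_{c\le c_*-1}\frac{JP_c}{\sqrt{(c_*-c)B}}\lesssim JP\sqrt{\frac{\log n}B}\lesssim\sqrt K\,P .$$

*The remaining arcs.* If $\ell_*=S$, there are none. Otherwise $(c^*-c_*)B\lesssim B+\log\rho$, so their number is $O(1+B^{-1}\log\rho)$.

Let $I_i^\pm=x_c\pm[\ell_i/2,3\ell_i/2]$. These intervals are disjoint, and each contains one core in its middle third. Let $\Delta_i^\pm$ be the absolute difference between the means of $p$ over that core and over $I_i^\pm$. By (7), the contribution of each plateau and each difference $p_{I_i^+}-p_{I_i^-}$ are $O(P_c)$. Hence
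$$|T_c|\lesssim JP_c+\sum_{i=(c-1)J+1}^{cJ}(\Delta_i^++\Delta_i^-).$$
By symmetry it suffices to treat $I=I_i^+$. On this interval,
$$\underline a_i:=1/(\rho\ell_i)\le g/\beta\le\overline a_i:=4/\ell_{i-1}.$$
Therefore $(p-\overline a_i)_+$ and $(\underline a_i-p)_+$ are convex on $I$, and their seminorms are at most $|p|_I$. A convex function $f$ satisfies $|f-f_I|\lesssim\operatorname{mean}_I|f-f_I|$ on the middle third of $I$. Since $p$ differs from the difference of these two functions by a function with values in $[\underline a_i,\overline a_i]$, we get
$$\Delta_i^+\lesssim|p|_I+\overline a_i .$$
Suppose that $p_I$ has distance greater than $C_1|p|_I$ from $[\underline a_i,\overline a_i]$, with $C_1$ a large constant. Then one of the two convex functions is positive on the whole middle third, and the term $\overline a_i$ can be dropped.

Call $i$ *exceptional* if $\overline a_i>P_c$ and this distance is at most $C_1P_c$. All other indices satisfy $\Delta_i^+\lesssim P_c$. Together with the terms $JP_c$, they contribute at most a constant times
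$$J\sqrt{1+B^{-1}\log\rho}\ P\le\sqrt{K+\log\rho}\ P .$$

It remains to count the exceptional indices, where we may assume $P_c>0$. By (6), all means $p_{I_i^+}$ of one arc lie within $O(\sqrt BP_c)$ of a common number $b$. For a suitable $W\asymp\sqrt BP_c$, an exceptional index therefore satisfies
$$\overline a_i\ge Z:=\max\{P_c,b-W\},\qquad \underline a_i\le b+W\lesssim\sqrt B\,Z .$$
This confines $\ell_i$ to a range of ratio $O(\rho2^K\sqrt B)$. Each arc thus has $O(1+K^{-1}\log\rho)$ exceptional indices, and it has at most $J$ in any case. We use the first bound if $\log\rho\le B$ and the second otherwise. The total over the remaining arcs is then $O(1+K^{-1}\log\rho)$.

Finally, (6) gives $\Delta_i^+\lesssim\sqrt K|p|_{I_i^+}$ for every $i$. By the Cauchy–Schwarz inequality, the exceptional indices contribute $O(\sqrt{K+\log\rho}\,P)$. ∎

## 4. Construction of a mesh-independent search direction

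We now show that the term $\log\rho$ is attained. The direction is a sum of solutions of obstacle problems, one for each scale.

**Theorem 5.** *We have $\eta(N,\rho)\gtrsim\min\{1,(1+\log\rho)/n\}$.*

**Proof.** Let $\psi_k$ maximize $2\langle g,\psi\rangle-\|\psi\|_{(k)}^2$ over $\psi\ge0$. The maximum is
$$e_k^+=\langle g,\psi_k\rangle=\|\psi_k\|_{(k)}^2 .$$
Define $e_k^-$ in the same way for $-g$. The unconstrained maximum is $e_k(g)$, and $\|w_+\|_{(k)}^2+\|w_-\|_{(k)}^2\le\|w\|_{(k)}^2$ for every $w$. Hence $e_k(g)\le e_k^++e_k^-$.

The optimality conditions read $2^kA_k\psi_k\ge g$, with equality where $\psi_k>0$. At a zero of $\psi_k$ we have $L\psi_k\le0$. It follows that $L\psi_k\le0$ wherever $g\le0$, and that
$$\psi_k>0,\qquad L\psi_k=2^{-k}g-4^{-k}\psi_k\qquad\text{wherever }g>0 .$$

Take a range of scales $h-m\le k\le h$ with $4^m\le\rho$. With sums over this range, put
$$v=\sum\psi_k,\qquad W=\sum2^{-k},\qquad p=4^{-h}v/W .$$
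Where $g>0$, set $\beta=\sum4^{h-k}\psi_k/v\in[1,\rho]$, so that $Lv=W(g-\beta p)$. Elsewhere set $\beta=1$. At those nodes $p$ is convex and $p\ge0\ge g$.

Thus (5) holds, and Lemma 3 and (2) give
$$\sum e_k^+=\langle g,v\rangle\le\sigma_\rho(g)\|v\|_H\lesssim\sigma_\rho(g)\Big(\sum e_k^+\Big)^{1/2}.$$
The same applies to $-g$, so $\sum e_k(g)\lesssim\sigma_\rho(g)^2$. All scales are covered by $O(1+n/(1+\log\rho))$ such ranges, and (2) completes the proof. ∎

## 5. Optimal choice of the local smoothing parameter

We return to $\beta=1$ and show that the exponent $2/3$ in Section 3 cannot be lowered.

**Theorem 6.** *Every gradient satisfies $\|g\|_{H^{-1}}^2\lesssim n\sigma^2/K$.*

The proof pairs an $\ell^1$ bound with a pointwise bound. We first show that, on most ranges of scales, $g$ is close to a vector whose local $\ell^1$ norms are controlled by $\sigma$. We then bound sums of $K$ consecutive potentials $u_k$ pointwise.

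### 5.1. Decomposition of the gradient

**Lemma 7.** *For each $0\le j\le n$ there are a decomposition $g=p+\sum_{i=0}^jr_i$ and numbers $a_i\ge0$ such that, for all $k\le j$,*
$$\sum_ia_i^2\lesssim\sigma^2,\qquad [r_i]_i\lesssim a_i,\qquad e_k(r_i)\lesssim\min\{1,2^{i-k}\}a_i^2,\qquad e_k(p)\lesssim2^{k-j}\sigma^2 .$$

**Proof.** Put $\lambda=2^{-j}$, $A=A_j$, $p_0=\lambda^2A^{-1}g$ and $\|u\|_*^2=\langle A^{1/2}u,u\rangle$. Then $\|u\|_*\ge\|u\|_H$ and $\|u\|_*^2\ge\lambda\|u\|^2$.

*A fixed point.* Fix $T>0$. Given $q$, let $r=g-p_0-q$, and let $\Phi(q)$ maximize
$$\langle g-p_0,q'\rangle-\tfrac12\|q'\|^2-\tfrac1{2\lambda}\|q'\|_*^2$$
over all $q'$ with $Aq'(x)\in[0,T]\cdot r(x)$ for every $x$. The feasible set is compact and convex, contains zero, and depends continuously on $q$. Hence $\Phi$ is continuous and $\|\Phi(q)\|\le2\|g-p_0\|$. By Brouwer's theorem it has a fixed point $q$.

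Write $Aq=\tau r$ with $0\le\tau(x)\le T$, and set
$$p=p_0+q,\qquad f=\lambda^{-1}A^{1/2}q,\qquad w=A^{-1}(f-r).$$
Then $g=p+r$ and $Lp=(\lambda^2+\tau)(g-p)$, so $p$ solves (1) with $\beta=1$.

The gradient of the objective at $q$ is $r-f=-Aw$. Comparison with $q'=0$ gives $\langle r,q\rangle\ge\lambda^{-1}\|q\|_*^2$. Varying $\tau$ at one node gives $w(x)r(x)\ge0$ unless $\tau(x)=T$. Moreover,
$$\langle g,p_0\rangle=\lambda^{-2}\langle Ap_0,p_0\rangle\ge\lambda^{-1}\|p_0\|_*^2,\qquad \langle p,q\rangle\ge-\tfrac14\|p_0\|^2 .$$
Since $\langle g,p\rangle=\langle g,p_0\rangle+\langle r,q\rangle+\langle p,q\rangle$, we obtain
$$\frac3{4\lambda}\big(\|p_0\|_*^2+\|q\|_*^2\big)\le\langle g,p\rangle\le\sigma\big(\|p_0\|_*+\|q\|_*\big).$$
Thus $\|p_0\|_*+\|q\|_*\lesssim\lambda\sigma$, which implies
$$\|p\|^2\lesssim\lambda\sigma^2,\qquad \langle A^{-1/2}f,f\rangle\lesssim\sigma^2 . \tag{8}$$

Where $\tau=T$, we have $|r|=|Aq|/T$. Let $T\to\infty$ along a sequence for which $q$ converges. In the limit, (8) holds and $wr\ge0$ everywhere. Next, replace $w$ by $w+\delta r$ and $f$ by $f+\delta Ar$, with $\delta>0$ so small that (8) persists. Then $r=Vw$ for a diagonal matrix $V\ge0$, and $(A+V)w=f$. The bound on $e_k(p)\le2^k\|p\|^2$ follows from (8).

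*Splitting into scales.* Write $f=\sum_{i=0}^jf_i$, where $f_i$ belongs to the eigenvalues of $A^{1/2}$ in $[2^{-i},2^{1-i})$ for $i\ge1$, and in $[1,3]$ for $i=0$. Put $a_i^2=2^i\|f_i\|^2$. By (8), $\sum a_i^2\lesssim\sigma^2$.

Let $w_i=(A+V)^{-1}f_i$ and $r_i=Vw_i=f_i-Aw_i$. Then $r=\sum r_i$, and testing the equation with $w_i$ gives
$$\langle Aw_i,w_i\rangle\le\langle A^{-1}f_i,f_i\rangle\le2^ia_i^2 .$$
As $A_k\ge A$, it follows that $e_k(r_i)\le4\cdot2^{i-k}a_i^2$.

The discrete Kato inequality $\operatorname{sgn}(w_i)Aw_i\ge A|w_i|$, which is checked node by node, yields $|r_i|\le|f_i|-A|w_i|$. Also, $\langle A|w_i|,|w_i|\rangle\le\langle Aw_i,w_i\rangle$ and $A\le A_i$. Hence
$$\langle|r_i|,\phi\rangle\le2a_i\|\phi\|_{(i)}\qquad\text{for all }\phi\ge0 .$$
The choice $\phi=\sum_{I\in\mathcal D_i}\big(\sum_I|r_i|\big)\big(1-2^{-i}d(\cdot,I)\big)_+$ gives $[r_i]_i\lesssim a_i$. For $k\le i$, (3) then gives $e_k(r_i)\lesssim a_i^2$. ∎

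Averaging over $j$ gains a factor $\log n$. Fix a multiple $D$ of $K$ with $D\asymp n^{1/10}$. For $0\le s\le\bar s:=\lfloor n/D\rfloor-D^4$, define
$$\kappa_s=\min_{g=\gamma+z}\Big([\gamma]_{(s+5)D}^2+D^2\max_{(s+1)D\le k\le(s+5)D}e_k(z)\Big). \tag{9}$$

**Lemma 8.** *We have $\sum_{s=0}^{\bar s}\kappa_s\lesssim n\sigma^2/\log n$.*

**Proof.** Fix an integer $0\le l\le n/D$ and apply Lemma 7 with $j=lD$. In the sums below, $s$ ranges over $0\le s\le\min\{\bar s,l-D^2\}$. For such $s$, put $h=sD$, $h'=(s+5)D$ and
$$\gamma_0=\sum_{i\ge h'}r_i,\qquad \nu=\sum_{i\ge h'}|r_i|,\qquad \zeta_s=\max_{h\le k\le h'}e_k(g-\gamma_0).$$
Lemma 7 and the Cauchy–Schwarz inequality give
$$\zeta_s\lesssim2^{h'-j}\sigma^2+D\sum_{i<h'}\min\{1,2^{(i-h)/2}\}a_i^2 .$$
Hence $\sum_s\zeta_s\lesssim D\sigma^2$. By (4), we also have $e_h(\gamma_0)\lesssim\sigma^2+\zeta_s$.

In (9) we use the mollified vector $\gamma(x)=2^{-h}\langle\gamma_0,t_{x,h}\rangle$. The symbols in Lemma 2, together with $|1-2^{-h}F_h|\lesssim\min\{1,2^h\xi\}$, show that
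$$2^h\|\gamma\|^2\lesssim e_h(\gamma_0),\qquad e_k(\gamma-\gamma_0)\lesssim2^{h-k}e_h(\gamma_0)\quad(k\ge h).$$
Expand $[\gamma]_{h'}^2$ as a sum over pairs of nodes. Pairs at distance at most $3\cdot2^h$ contribute $O(2^h\|\gamma\|^2)$. The other pairs contribute at most
$$\mathcal I_s=\sum_{2^h<d(x,y)\le2^{h'+1}}\nu(x)\nu(y).$$
Therefore
$$\kappa_s\lesssim\mathcal I_s+\sigma^2+D^2\zeta_s. \tag{10}$$

Each distance occurs in at most six of the sums $\mathcal I_s$. A product $|r_i(x)||r_{i'}(y)|$ with $i\le i'$ occurs only if $d(x,y)\le2^{i+1}$. Its sum over these pairs is $O([r_i]_i[r_{i'}]_i)=O(a_ia_{i'})$. For every $m\ge1$ it follows that
$$\sum_{s\ge l-m}\mathcal I_s\lesssim\alpha_m^2,\qquad \alpha_m:=\sum_{i>j-mD}a_i .$$
We apply Hardy's inequality $\sum_m(m^{-1}\sum_{m'\le m}b_{m'})^2\le4\sum_mb_m^2$ to the sums of $D$ consecutive $a_i$. This gives
$$\sum_s\frac{\mathcal I_s}{l-s}\le\sum_s\mathcal I_s\sum_{m\ge l-s}\frac1{m^2}\lesssim\sum_{m\ge1}\frac{\alpha_m^2}{m^2}\lesssim D\sigma^2 .$$
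With (10) and $l-s\ge D^2$, we conclude that $\sum_s\kappa_s/(l-s)\lesssim D\sigma^2$.

Now sum over $l\le n/D$. Each $s\le\bar s$ receives a weight of at least $\sum_{m=D^2}^{D^4}1/m\gtrsim\log n$. ∎

### 5.2. Directions that obey half of the sign rule

The directions constructed below may be convex at nodes where they lie below $g$. A double obstacle problem repairs this at a controlled cost.

**Lemma 9.** *Let $v\ge0$ satisfy $v\le g$ wherever $Lv>0$. Let $v_0$ satisfy $L(v-v_0)\ge0$ wherever $g>v$; the choice $v_0=v$ is always allowed. Then*
$$\langle g,v\rangle\le\sigma\|v\|_H+\sigma^{4/3}\|\nabla v_0\|^{2/3}+\sigma^2/N .$$

**Proof.** Let $p$ minimize $\|\nabla p\|$ subject to $v\le p\le\max\{v,g\}$. If $Lp(x)<0$, the upper constraint is active, so $p(x)\ge g(x)$. If $Lp(x)>0$, then $p(x)=v(x)$ and $Lv(x)\ge Lp(x)>0$, so $p(x)\le g(x)$. Thus $p$ obeys (5) with $\beta=1$.

The correction $q=p-v\ge0$ is supported in $\{g>v\}$, where $q\le g$. Hence $X:=\langle g,q\rangle\ge\|q\|^2$. Minimality gives $\langle\nabla p,\nabla q\rangle\le0$, so
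$$\|\nabla q\|^2\le-\langle Lv,q\rangle\le-\langle Lv_0,q\rangle\le\|\nabla v_0\|\,\|\nabla q\| .$$
Since $\|q\|_H^2\le\|q\|\,\|\nabla q\|+\|q\|^2/N$, Lemma 3 yields
$$\langle g,v\rangle+X\le\sigma\|v\|_H+\sigma X^{1/4}\|\nabla v_0\|^{1/2}+\sigma(X/N)^{1/2}.$$
Young's inequality removes $X$. ∎

### 5.3. A pointwise bound

Fix $s\le\bar s$ and an optimal splitting $g=\gamma+z$ in (9). Write $\kappa=\kappa_s$, $\nu=|\gamma|$ and $\nu(I)=\sum_I\nu$. Divide the scales $(s+1)D\le k<(s+2)D$ into $D/K$ blocks $[h,h+K)$, and put
$$U_h=\sum_{k=h}^{h+K-1}(u_k)_+,\qquad U_Q^*=\max_h\max_{x\in Q}U_h(x)\quad\text{for }Q\in\mathcal D_{(s+5)D}.$$

**Lemma 10.** *We have $\sum_Q\nu(Q)U_Q^*\lesssim\sqrt K\,(\kappa+D\sigma^2/\log n)$.*

**Proof.** Let $3Q$ be the union of $Q$ and its two neighbours. Suppose that each $\phi_Q$ is supported in $3Q$ and $\|\phi_Q\|_{(k)}\le1$. Testing a vector $f$ with $\sum_Q\langle f,\phi_Q\rangle\phi_Q$ gives
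$$\sum_Q\langle f,\phi_Q\rangle^2\lesssim e_k(f). \tag{11}$$
Let $m_Q$ be the least number $m_Q\ge\nu(Q)$ such that $|\langle g,\phi\rangle|\le m_Q\|\phi\|_{(k)}$ for all $\phi$ supported in $3Q$ and all $(s+1)D\le k\le(s+5)D$. Applying (3) to $\gamma$ and (11) to $z$ shows that
$$\sum_Qm_Q^2\lesssim\kappa .$$
It suffices to bound $\sum m_QU_Q^*$, and we may discard all $Q$ with $U_Q^*\le m_Q$.

*A peak for each $Q$.* Let $x$ and $h$ attain $U_Q^*$. Let $\mathcal S$ be the nonempty set of $k\in[h,h+K)$ with $u_k(x)\ge m_Q/K$. Put
$$k_Q=\min\mathcal S,\qquad b_Q=\frac{m_Q}{3K2^{k_Q}},\qquad k'=k_Q+\lceil\log(6K)\rceil .$$
Since $2^{-k}u_k$ is a weighted average of $g$, there is a node $y$ with $d(x,y)<2^{k_Q}$ and $g(y)\ge3b_Q$.

Call a node *low* if $g\le b_Q$ there. Within distance $2^{(s+3)D}$ of $y$ we have $2^{-k'}u_{k'}\le2^{1-k'}m_Q\le b_Q$. Every node in this region is therefore within distance $2^{k'}$ of a low node.

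Let $\phi=\sum_{k\in\mathcal S,\,k\ge k'}t_{x,k}$, so that $\|\nabla\phi\|\lesssim2^{-k'/2}$. Translate $\phi$ from $x$ to $y$, and let $\phi_Q$ be the piecewise linear interpolant of the result at $y$ and at the low nodes. It has the following properties:

- $0\le\phi_Q\le K$, and $\phi_Q$ vanishes at distance $2^{(s+3)D-1}$ or more from $y$.
- $L\phi_Q>0$ can hold only at $y$, and $L\phi_Q<0$ only at low nodes.
- $\|\phi_Q-\phi\|_{(k')}\lesssim2^{k'/2}\|\nabla\phi\|\lesssim1$.

The scales outside $\mathcal S$ contribute at most $m_Q$ to $U_Q^*$. Each of the $O(\log K)$ scales in $\mathcal S$ below $k'$ contributes at most $2m_Q$. Hence
$$\langle g,\phi_Q\rangle\ge U_Q^*-O(m_Q\log K). \tag{12}$$

*A base for each $Q$.* We lift the peak above the low nodes with
$$\chi_Q=\frac2D\sum_{k=(s+3)D}^{(s+4)D-1}t_{y,k}.$$
This function is supported in $3Q$, equals $2$ at $y$, and is convex at all other nodes. It is at least $1$ within distance $2^{(s+3)D-1}$ of $y$. By (11), (4) and Jensen's inequality,
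$$\sum_Q\langle g,\chi_Q\rangle^2\lesssim\sigma^2 . \tag{13}$$

*Combining the peaks.* Let $W=\lfloor\frac14\log D\rfloor$ and $R=K2^W$. Sort the intervals $Q$ into $G\asymp D/\log n$ groups, some possibly empty. Within a group, the positions of the intervals agree modulo four, and all $k_Q$ lie in one range $(j-W,j]$ with $j<(s+2)D+W$. Note that $R\le\sqrt G\le\sqrt D$ for large $n$.

With sums over one group, set
$$\lambda=\frac1{3K^22^j},\qquad v_0=\sum b_Q\chi_Q,\qquad v=v_0+\lambda\sum m_Q\phi_Q,\qquad \mu^2=\sum m_Q^2 .$$
The supports belonging to different $Q$ are separated, and $\lambda Km_Q\le b_Q\le\lambda Rm_Q$. At each top $y$ we have $v\le3b_Q\le g$. Where $L\phi_Q<0$ we have $v\ge b_Q\ge g$. Thus Lemma 9 applies.

By (2) and the definition of $\chi_Q$,
$$\|v\|_H\lesssim\lambda\mu\big(R/\sqrt D+\sqrt K\big)\lesssim\lambda\mu\sqrt K,\qquad \|\nabla v_0\|\lesssim\lambda R\mu\,2^{-(s+3)D/2}\le\lambda^{3/2}\mu .$$
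Also $\lambda N\ge1$. Dividing the estimate of Lemma 9 by $\lambda$ gives
$$\sum m_Q\langle g,\phi_Q\rangle\lesssim R\sum m_Q|\langle g,\chi_Q\rangle|+\sqrt K(\mu^2+\sigma^2).$$
We now add all groups. By (13), the first term on the right sums to $O(\sqrt{G\kappa}\,\sigma)$. The second sums to $O(\sqrt K(\kappa+G\sigma^2))$. Together with (12) and $\log K\lesssim\sqrt K$, this proves the lemma. ∎

### 5.4. Proof of Theorem 6

We keep the notation of Section 5.3 and put
$$\mathcal E_h=\sum_{k=h}^{h+K-1}E_k,\qquad \mathcal E=\sum_h\mathcal E_h .$$
Replacing $g$ by $-g$ if necessary, we may assume $\mathcal E\le2\sum_h\langle g,U_h\rangle$. We split each $U_h$ into a part to which Lemma 9 applies and a remainder.

*The first part.* Fix a block and let $X=\{g\ge2^{-h}U_h\}$. For $k$ in the block, let $\psi_k$ minimize $\|\nabla\psi\|$ subject to $0\le\psi\le(u_k)_+$ and $\psi=(u_k)_+$ on $X$. Then $\psi_k$ is convex outside $X$, and $\|\psi_k\|_{(k)}^2\le5E_k$ by (4).

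The sum $v=\sum\psi_k$ satisfies $\|v\|_H^2\lesssim\mathcal E_h$ and $\|\nabla v\|^2\lesssim2^{-h}\mathcal E_h$. Lemma 9 applies to $2^{-h}v$ and gives
$$\langle g,v\rangle\lesssim\sigma\sqrt{\mathcal E_h}+\sigma^{4/3}\mathcal E_h^{1/3}+\sigma^2\lesssim\sigma\sqrt{\mathcal E_h}+\sigma^2 . \tag{14}$$

*The remainder.* The difference $w=U_h-v$ vanishes on $X$ and satisfies
$$0\le w\le U_h,\qquad gw\le2^{-h}U_h^2,\qquad \|w\|_{(h)}+\|U_h\|_{(h)}\lesssim2^{K/2}\sqrt{\mathcal E_h}.$$
Let $\nu_k(x)=\nu(I)$ for the interval $I\in\mathcal D_k$ containing $x$. Define
$$Z_h=\{x:\nu_{h-4K}(x)>4^{-K}\nu_h(x)\},\qquad \vartheta=\big(1-2^{4K-h}d(\cdot,Z_h)\big)_+,$$
with $\vartheta=0$ if $Z_h$ is empty. In each interval of $\mathcal D_h$, the set $Z_h$ consists of at most $4^K$ intervals of length $2^{h-4K}$. The sum of $\vartheta$ over an interval of $\mathcal D_h$ is therefore $O(4^{-K}2^h)$. By (3),
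$$\langle g,\vartheta w\rangle\le2^{-h}\langle\vartheta,U_h^2\rangle\lesssim2^{-K}\mathcal E_h . \tag{15}$$
Moreover, $\|(1-\vartheta)w\|_{(h)}\lesssim2^{4K}\|w\|_{(h)}$. With (9), this gives
$$\langle z,(1-\vartheta)w\rangle\lesssim2^{5K}D^{-1}\sqrt{\kappa\mathcal E_h}. \tag{16}$$
Since $2^{10K}\le D$ for large $n$, these terms sum to $O(\sqrt{\kappa\mathcal E})$.

The last term is $\langle\gamma,(1-\vartheta)w\rangle\le\sum_{x\notin Z_h}\nu(x)U_h(x)$. For a node $x\in Q$, list the blocks with $x\notin Z_h$ as $h_1>h_2>\cdots$. Summed over all nodes, the first four entries of these lists contribute at most $4\sum_Q\nu(Q)U_Q^*$.

For the later entries, note that $h_{a+4}\le h_a-4K$. Hence $\nu_{h_{a+4}}(x)\le4^{-K}\nu_{h_a}(x)$, and so
$$\sum_{a\ge5}\nu_{h_a}(x)\lesssim4^{-K}\nu(Q).$$
Let $Y_h$ be the set of nodes whose list contains $h$ after the fourth position. Then
$$\sum_h[\nu\mathbf 1_{Y_h}]_h^2\le\sum_x\nu(x)\sum_{a\ge5}\nu_{h_a}(x)\lesssim4^{-K}\kappa .$$
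By (3), the later entries contribute
$$\sum_h\langle\nu\mathbf 1_{Y_h},U_h\rangle\lesssim\sum_h[\nu\mathbf 1_{Y_h}]_h\,2^{K/2}\sqrt{\mathcal E_h}\lesssim\sqrt{\kappa\mathcal E}. \tag{17}$$

*Summation.* Combining (14)–(17) with Lemma 10, we find
$$\mathcal E\lesssim\sigma\sqrt{\frac{D\mathcal E}K}+\frac{D\sigma^2}K+2^{-K}\mathcal E+\sqrt{\kappa_s\mathcal E}+\sqrt K\Big(\kappa_s+\frac{D\sigma^2}{\log n}\Big).$$
For large $n$, the terms containing $\mathcal E$ can be absorbed. This leaves
$$\sum_{k=(s+1)D}^{(s+2)D-1}E_k\lesssim\frac{D\sigma^2}K+\sqrt K\Big(\kappa_s+\frac{D\sigma^2}{\log n}\Big).$$
We sum over $0\le s\le\bar s$ and apply Lemma 8. Only $O(D^5)=O(\sqrt n)$ scales are omitted, and each contributes $O(\sigma^2)$ by (4). By (2),
$$\|g\|_{H^{-1}}^2\lesssim n\sigma^2\Big(\frac1K+\frac{\sqrt K}{\log n}+\frac1{\sqrt n}\Big).$$
Since $K\asymp(\log n)^{2/3}$, the right side is $O(n\sigma^2/K)$. ∎

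## 6. Summary and Outlook

For a uniformly elliptic Hessian of order one on a uniform closed curve, we determined the best worst-case efficiency of one locally smoothed gradient step. As long as the ratio $\rho$ stays bounded, no rule for the smoothing parameter gives a mesh-independent efficiency. The largest possible gain over an optimally adapted constant parameter is then of order $(\log\log N)^{2/3}$.

Two other changes have a larger effect. Choosing a constant parameter by its efficiency raises the worst case from $O(1/N)$, for the fit of [6] with a constant window, to order $1/\log N$. Adapting the zeroth-order coefficient over a ratio $N^\delta$, for any fixed $\delta>0$, removes the mesh dependence altogether.

The bounds concern a single step. Theorem 4 does not bound the number of iterations from below, and we do not claim that its gradient comes from a flow. Sections 4 and 5 prove that good coefficients exist, but not that they are cheaper to find than a pseudo-differential Newton step. It remains open whether a bounded number of descent steps with $\rho=1$ can achieve a mesh-independent reduction, and how the orders change when the Hessian degenerates at stagnation points.
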